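# The price of coarse value approximation in policy iteration for the ergodic average reward Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Wal's policy improvement-value approximation algorithm evaluates a policy until the residual has span at most $\varepsilon$, and changes an action only if this gains more than $\alpha$. We ask how the number of iteration steps depends on $\varepsilon/\alpha$, for finite processes in which all policies are unichained and aperiodic. Let $D$ be the number of steps within which the expected number of visits to each state reaches its stationary probability. We prove the upper bound $(1+\varepsilon/\alpha)^D$, times a polynomial in the number of states, the mixing time, $D$ and the scaled rewards and tolerances. Up to such a polynomial and a constant in the exponent, this is sharp. For all $\alpha,\varepsilon$ and all $N\ge(1+\alpha/\varepsilon)/c$, with $c>0$ an absolute constant, we construct an $N$-state process with $D\le2N$ and mixing time polynomial in $N$ and $1+\varepsilon/\alpha$. From a suitable start, the algorithm spends at least $\lfloor(1+\varepsilon/\alpha)^{cN}/(5N)\rfloor$ steps on policies that are not $(\alpha+\varepsilon)$-optimal.

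## 1. Introduction and notations

In [10] Van der Wal replaced the exact evaluation in Howard's algorithm [5] by successive approximations with a tolerance $\varepsilon$, and required each change of action to gain more than a margin $\alpha$. He showed that every replacement is a true improvement if $\varepsilon/\alpha$ lies below a threshold. The threshold involves the mixing rate and the smallest positive stationary probability $\theta$, which are rarely known. A larger $\varepsilon$ is attractive anyway, since it shortens the evaluations. In this paper we ask what it may cost in iteration steps.

Consider a Markov decision process (MDP) with $N$ states, finite action sets, rewards $r(i,a)$ and transition probabilities $p^a_{ij}$. A policy $f$ has reward vector $r_f$ and transition matrix $P_f$, and $L_fv:=r_f+P_fv$. Throughout, every $P_f$ is unichained and aperiodic. Its stationary distribution is the row vector $\pi_f$, its gain is $g_f=\pi_fr_f$, and $g^*:=\max_fg_f$. We write $e$ for the vector of ones, $1_Z$ for the indicator of a set $Z$, $P_f^*:=e\pi_f$, and $sp(v):=\max_iv(i)-\min_iv(i)$.

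**The algorithm of [10].** Choose $\alpha,\varepsilon>0$, a policy $f_0$ and a vector $v_0$. We number the sweeps $t=0,1,\dots$ over the whole run.

*Value approximation.* Compute $v_{t+1}=L_{f_t}v_t$ and $d_t:=v_{t+1}-v_t$. If $sp(d_t)>\varepsilon$, put $f_{t+1}=f_t$ and make the next sweep.

*Policy improvement.* If $sp(d_t)\le\varepsilon$, compute $\gamma=\max_hL_hv_{t+1}-L_{f_t}v_{t+1}$. Stop if $\gamma\le\alpha e$. Otherwise $f_{t+1}$ takes a maximizing action where $\gamma(i)>\alpha$ and equals $f_t$ elsewhere, and value approximation resumes.

An iteration step is one value approximation followed by one policy improvement. Let $K$ be the number of iteration steps. The final policy has gain at least $g^*-\alpha-\varepsilon$ [10, corollary 3.1].

We use the following quantities.

- $\lambda:=\varepsilon/\alpha$.
- The mixing time $\tau$ is the least positive integer with $sp(P_f^\tau x)\le\frac12sp(x)$ for all $f$ and $x$.
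- $D$ is the least integer with $I+P_f+\dots+P_f^{D-1}\ge P_f^*$ for all $f$. Unlike $\tau$, it need not be large for nearly periodic chains.
- $R$ is the difference between the largest and the smallest of the numbers $r(i,a)+\sum_jp^a_{ij}v_0(j)-v_0(i)$.
- $M$ is the least integer that is at least each of
$$100,\qquad N,\qquad D,\qquad (R+\varepsilon)/\alpha,\qquad 1+\tau\lceil\log_2(3\tau(1+R/\varepsilon))\rceil .$$

Our first result (theorem 4.1) is that always

$$(1.1)\qquad K\le M^{25}(1+\lambda)^D .$$

The second (theorem 6.1) is that the exponential factor cannot be removed. Let $c=1/34000$. For all $\alpha,\varepsilon$ and $N\ge(1+1/\lambda)/c$ there are an $N$-state MDP and a start, with $D\le2N$ and $M$ polynomial in $N(1+\lambda)$, for which

$$(1.2)\qquad K\ge(1+\lambda)^{cN}/(5N).$$

As far as we know, the dependence of $K$ on $\lambda$ has not been determined before. Van der Wal [11] proved convergence for a fixed number of sweeps per policy, assuming positive diagonals. Murthy, Moharrami and Srikant [6] gave finite-time bounds for approximate policy iteration. They assume irreducible chains with positive diagonals, and obtain the rate $1-\theta$ with a limiting error proportional to $1/\theta$. Formula (1.1) needs neither assumption and does not contain $\theta$.

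With exact evaluation and no margin, policy iteration is strongly polynomial if the mean return times to a fixed state are bounded by a constant (Akian and Gaubert [1]). In general it is exponential (Fearnley [3], Zhong and Ye [12]). The long run in (1.2) has a different cause, namely the tolerance. By (1.1), the same MDP with the same margin and start is solved in polynomially many sweeps once $\varepsilon$ is lowered to $\alpha/N$.

Section 2 contains preliminaries. For a replacement of a policy by $h$, with changes on the set $Z$, we then distinguish two cases.

A: $\pi_h(Z)\ge M^{-17}$. These replacements are counted in section 3.

B: $\pi_h(Z)<M^{-17}$. Only polynomially many of these occur in a row, as shown in section 4.

Section 5 describes the example, section 6 proves (1.2), and section 7 contains some remarks.

## 2. Some preliminary results

Replacing $r(i,a)$ by $r(i,a)+\sum_jp_{ij}^av_0(j)-v_0(i)$ and $v_t$ by $v_t-v_0$ changes no decision of the algorithm. Neither does adding a constant to all rewards. So in sections 2–4 we assume $v_0=0$ and $0\le r(i,a)\le R$.

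Part (ii) of the first lemma is a form of Schweitzer's perturbation formula [8].

**Lemma 2.1.** For every vector $x$:

(i) $sp(x)\le2\tau\, sp(x-P_fx)$.

(ii) If $f=h$ outside $Z$, then $|\pi_hx-\pi_fx|\le2\tau\,\pi_h(Z)\,sp(x)$.

**Proof.** (i) We have $x-P_f^kx=\sum_{j<k}P_f^j(x-P_fx)$ and $\sum_j2^{-\lfloor j/\tau\rfloor}=2\tau$. Let $k\to\infty$.

(ii) Solve $u-P_fu=x-(\pi_fx)e$. By (i), $sp(u)\le2\tau\,sp(x)$. Now $\pi_hx-\pi_fx=\pi_h(P_h-P_f)u$. The vector $(P_h-P_f)u$ vanishes outside $Z$, and its entries are at most $sp(u)$ in absolute value. □

Write $P_t,\pi_t$ for $P_{f_t},\pi_{f_t}$, and put
$$Z_t:=\{i\mid f_t(i)\ne f_{t-1}(i)\},\qquad\zeta_t:=L_{f_t}v_t-L_{f_{t-1}}v_t .$$
Then $\zeta_t>\alpha$ on $Z_t$ and $\zeta_t=0$ elsewhere. If $Z_t\neq\emptyset$ we call $t$ a replacement time. In that case $sp(d_{t-1})\le\varepsilon$. From the definitions,

$$(2.1)\qquad d_t=P_{t-1}d_{t-1}+\zeta_t .$$

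Hence $\min_id_t(i)$ is nondecreasing, as in [11]. Also $\pi_td_t=g_{f_t}$.

**Lemma 2.2.** At a replacement time, $sp(v_t)\le2\tau(R+\varepsilon)$. Each value approximation takes at most $M$ sweeps.

**Proof.** The first claim follows from $v_t-P_{t-1}v_t=r_{f_{t-1}}-P_{t-1}d_{t-1}$ and lemma 2.1(i). Since $0\le\zeta_t\le(R+sp(v_t))e$, (2.1) then gives $sp(d_t)\le3\tau(R+\varepsilon)$. This also holds for $t=0$. While the policy is fixed, $sp(d_t)$ is at least halved every $\tau$ sweeps. □

**Lemma 2.3.** Let $F$ consist of all policies that equal a given policy outside a given set. Let $\tilde r(i,a)$ be rewards lying in an interval of length $C$, and put $\tilde g=\max_{h\in F}\pi_h\tilde r_h$. Then there is a vector $u$ with $sp(u)\le2\tau C$ and
$$\tilde r_h+P_hu\le u+\tilde ge\qquad(h\in F).$$

**Proof.** $F$ is the set of policies of a finite unichain MDP. So the optimality equation $\max_{h\in F}(\tilde r_h+P_hu)=u+\tilde ge$ has a solution [7, section 8.4]. Apply lemma 2.1(i) to a maximizing policy. □

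## 3. Case A; replacement on a set of substantial probability

A replacement may lower the gain, so we measure progress by another quantity. Put
$$\beta:=\frac{D}{(D+1)(1+\lambda)},\qquad y_t:=(I-\beta P_t)^{-1}d_t .$$
This vector is the update in the temporal difference method of Bertsekas and Ioffe [2]. Here it serves only for the analysis. Note that

$$(3.1)\qquad\frac{\beta\varepsilon}{1-\beta}\le\frac{\alpha D}{D+1},\qquad\frac1{1-\beta}\le D+1,\qquad\beta^{-D}\le3(1+\lambda)^D .$$

**Lemma 3.1.** For $t\ge1$,
$$y_t\ge P_{t-1}y_{t-1}+\frac{\alpha}{D+1}(I-\beta P_t)^{-1}1_{Z_t}.$$

**Proof.** Let $y'=P_{t-1}y_{t-1}$, so that $(I-\beta P_{t-1})y'=P_{t-1}d_{t-1}$. By (2.1),
$$(I-\beta P_t)(y_t-y')=\zeta_t+\beta(P_t-P_{t-1})y' .$$
The right side vanishes outside $Z_t$. If $Z_t\ne\emptyset$, then $sp(y')\le\varepsilon/(1-\beta)$, so by (3.1) the right side is at least $\alpha/(D+1)$ on $Z_t$. Finally, $(I-\beta P_t)^{-1}\ge0$. □

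**Corollary 3.1.** There are at most $4M^{20}(1+\lambda)^D$ replacements of type A.

**Proof.** By lemma 3.1, $\min_iy_t(i)$ is nondecreasing. It is nonnegative for $t=0$ and never exceeds $\pi_ty_t=g_{f_t}/(1-\beta)\le(D+1)R$. At a replacement of type A,

$$(3.2)\qquad(I-\beta P_t)^{-1}1_{Z_t}\ge\beta^D\sum_{j<D}P_t^j1_{Z_t}\ge\beta^DM^{-17}e .$$

So their number is at most $(D+1)^2(R/\alpha)M^{17}\beta^{-D}$. Now use (3.1). □

## 4. Case B; replacements on sets of small probability only

A product of different transition matrices need not mix, even if each factor does. It does mix approximately if the factors differ only on a set of small probability. In this section $k:=M^4$.

**Lemma 4.1.** Let $\pi_f(W)\le M^{-10}$, and let $F$ be the set of policies equal to $f$ outside $W$. Then for all $h_1,\dots,h_k\in F$ and all $x$,
$$P_{h_1}\cdots P_{h_k}x\ge\big(\pi_fx-2M^{-5}sp(x)\big)e .$$

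**Proof.** Choose a state $z$ with $\pi_f(z)\ge1/M$. By lemma 2.1(ii), $\pi_h(z)\ge1/(2M)$ for all $h\in F$. Lemma 2.3 with rewards $-1_{\{z\}}$ gives a vector $u$ with $sp(u)\le2M$ such that $P_hu\le u-e/(2M)$ outside $z$, for all $h\in F$. So from any state, and under any sequence of policies from $F$, the expected time to reach $z$ is at most $4M^2$.

Run the process with $h_1,\dots,h_k$. By Markov's inequality, applied to $M$ blocks of $8M^2$ steps, it reaches $z$ by time $8M^3$ except with probability at most $2^{-M}$. The number $j$ of remaining steps then satisfies $M\tau\le j\le k$.

From then on, couple it with the chain $P_f$ started in $z$ until $W$ is entered. Since $P_f^i(z,W)\le\pi_f(W)/\pi_f(z)$ for all $i$, the coupling fails with probability at most $kM^{-9}=M^{-5}$. Also $|(P_f^jx)(z)-\pi_fx|\le2^{-M}sp(x)$. The total error is at most $(2^{1-M}+M^{-5})sp(x)\le 2M^{-5}sp(x)$. □

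**Lemma 4.2.** Among any $2k$ consecutive replacements, at least one is of type A.

**Proof.** Suppose the consecutive replacements at $t_1<\dots<t_{2k}$ are all of type B. Let $f=f_{t_1-1}$ and $W=\bigcup_iZ_{t_i}$. Applying lemma 2.1(ii) to each replacement gives
$$\pi_f(Z_{t_i})\le(1+4k\tau)M^{-17}\le5M^{-12}.$$
As $W$ has at most $M$ states, $\pi_f(W)\le M^{-10}$. Define $F$ as in lemma 4.1. It contains $f_t$ for $t_1-1\le t\le t_{2k}$.

Apply (2.1) and lemma 4.1 with $x=d_{t_1-1}$. For $t=t_1-1+k$, and hence for all later $t$, we get $d_t\ge le$ with $l:=g_f-2M^{-5}\varepsilon$.

Put $a=t_{k+1}$ and $b=t_{2k}+1$. For $a\le t<b$, (2.1) now gives $d_t\ge le+\zeta_t$. Therefore

$$(4.1)\qquad\sum_i(v_b-v_a)(i)\ge N(b-a)l+k\alpha .$$

On the other hand, apply lemma 2.3 to the actual rewards. By lemma 2.1(ii), $\tilde g\le g_f+2\tau RM^{-10}$. Iterating $L_hu\le u+\tilde ge$ gives

$$(4.2)\qquad v_b-v_a\le\big(sp(v_a-u)+(b-a)\tilde g\big)e .$$

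By lemma 2.2, $sp(v_a-u)\le4M^2\alpha$ and $b-a\le M^5$. So (4.1) and (4.2) imply
$$M^4\alpha\le M\big(4M^2+M^5(2M^{-8}+2M^{-4})\big)\alpha ,$$
which is false for $M\ge100$. □

**Theorem 4.1.** Let all policies be unichained and aperiodic. For all $\alpha,\varepsilon>0$ and every start, the algorithm stops after at most $M^{25}(1+\varepsilon/\alpha)^D$ iteration steps, each of at most $M$ sweeps.

**Proof.** By corollary 3.1 and lemma 4.2, $K\le2M^4(4M^{20}(1+\lambda)^D+1)$. The sweeps are counted in lemma 2.2. □

## 5. A process with a long run

In our example the value of one state, the hub, follows a profile of alternating ramps and flat pieces. Any fixed policy would smooth this profile out in polynomial time. But the profile provokes replacements, and these preserve it. The disturbances caused by the replacements cancel along a row of states. An error accumulates only at the ends of the row, where the probabilities are exponentially small.

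Rewards and tolerances can be scaled together, so we take $\varepsilon=4$ and $\alpha=4/\lambda$. Fix an integer $n\ge10$ and put
$$\Lambda=2+2\lambda,\quad B=\lceil160(1+1/\lambda)\rceil,\quad J=nB,\quad s=3J+1,\quad T=2s+B,\quad G=T-2B,$$
$$\nu=1/(5\Lambda),\qquad\kappa=\nu/T^3,\qquad\delta=\Lambda^{5-n}.$$
Then

$$(5.1)\qquad2\alpha\le B/(10\Lambda),\qquad\alpha+\varepsilon\le B/40,\qquad4\nu<\alpha,\qquad\nu\le1/10 .$$

**The profile.** For $m\in\mathbb Z$ let $s_m=s$ if $m$ is even and $s_m=s+B$ if $m$ is odd. Put $o_0=0$ and $o_{m+1}=o_m+s_m$. We call $[o_m,o_m+B)$ a *short phase* and $[o_m+B,o_{m+1})$ a *long phase*. Define $w(u)=-\frac14(B-|u-J|)^+$, $X(0)=0$ and

$$(5.2)\qquad X(o_m+u)=X(o_m)+\min(u,s_m-B)+w(u),\qquad0\le u\le s_m .$$

The increments of $X$ lie in $[0,5/4]$, and $X(t+T)=X(t)+G$. The function $X$ is constant on each interval $[o_m-B,o_m]$. We call the times in these intervals *flat*.

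Put $E_\ell(t)=\ell-B+X(t-\ell)-X(t)$. Substitution in (5.2) gives

$$(5.3)\qquad E_{s_{m-1}}(o_m+u)=0,\qquad -B\le u\le s-B,$$

$$(5.4)\qquad E_{s_m}(o_m+u)=w(u+s_{m-1}-s_m)-w(u),\qquad B\le u\le s_m .$$

**The weights.** For $j\in\mathbb Z$ put
$$\varphi_j=\Lambda^{-(|j-J|/B-3)^+},\qquad q_j=\kappa\sum_{i=0}^{B-1}\varphi_{j-i},\qquad\mu_j=\frac{\kappa}{q_j}\sum_{i=0}^{B-1}i\,\varphi_{j-i}.$$
Let $\omega_j=-B/4$ for $J-B<j\le J$, and $\omega_j=0$ otherwise.

**Lemma 5.1.**

(i) If $|j-J|\le2B$, then $q_j=\kappa B$ and $\mu_j=(B-1)/2$. If $|j-J|\ge J-B$, then $q_j\le\kappa B\delta$.

(ii) Both $\mu_j+\omega_j-w(j)$ and $B-\mu_j-\omega_j+w(j+B)$ are at least $2\alpha$.

(iii) For every $u$, $\ \sum_{i=0}^{B-1}q_{u-i}\big(\mu_{u-i}-i+\omega_{u-i}-w(u)\big)=0$.

**Proof.** (i) This is immediate from the definition of $\varphi$.

(ii) If $|j-J|\le2B$, both numbers are at least $(B-1)/2-B/4$. Otherwise the terms with $\omega$ and $w$ vanish. The numbers $\varphi_{j-i}$, $0\le i<B$, differ by at most a factor $\Lambda$, so $\mu_j$ and $B-1-\mu_j$ are at least $(B-1)/(2\Lambda)$. Now use (5.1).

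(iii) By symmetry,
$$\sum_iq_{u-i}(\mu_{u-i}-i)=\kappa\sum_{i,i'}\varphi_{u-i-i'}(i'-i)=0 .$$
Further, $w(u)$ is the mean of the $B$ numbers $\omega_{u-i}$. If $|u-J|\ge B$, these all vanish. If $|u-J|<B$, the weights $q_{u-i}$ are equal by (i). □

We now describe the MDP, together with a *schedule* of policies $f_t$, $t\in\mathbb Z$. Rewards not mentioned are zero.

**The lines.** The hub is denoted by both $a_0$ and $b_0$. For $1\le i\le T$, the state $b_i$ leads to $b_{i-1}$.

Under the first action of the hub, which is always scheduled, the process moves along $a_0,a_1,\dots,a_{2J-2}$ until it branches off to a *relay*. A relay with *offset* $j$ is entered from $a_{j-2}$. The branching probabilities are chosen so that, starting from the hub, each relay is entered with the probability in the table below.

**The relays.** In a relay with offset $j$, the action $(\ell,r)$ earns $r$ and leads to $b_{\ell-j}$. The whole excursion from the hub then has length $\ell$.

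| relay | offset | probability | actions and schedule |
|---|---|---|---|
| $c_j$, $2\le j\le2J$ | $j$ | $q_j$ | *reset* $(j+B,\ j+\mu_j+\omega_j)$ in short phases; $(T,G)$ in long phases |
| $c_*$ | $J-B$ | $q_*:=\kappa\nu$ | $(s_m,\ s_m-B)$ for $o_m+B\le t<o_{m+1}+B$ |
| $c_0$ | $2J$ | the remainder | $(T,G)$ only |

Thus $c_*$ has two actions. The relays other than $c_0$ have total probability at most $\kappa T^2=\nu/T$.

**The clocks.** A clock of length $L$ has states $k_0,\dots,k_{L-2}$. For $i\ge1$ the state $k_i$ leads to $k_{i-1}$, with one exception: $k_{B-1}$ does so with probability $10/B$ and otherwise leads to the hub. There are two clocks, with the following actions in $k_0$.

| clock | $L$ | action 0 | action 1 |
|---|---|---|---|
| first | $s-B$ | to $b_B$ | to the hub, reward $-B/10$ |
| second | $s$ | to $b_{s+B}$ | to the hub, reward $-(s-B)-B/10$ |

In the first clock, action 0 is scheduled in all short phases. In the second, it is scheduled in the short phases with $m$ odd. At all other times action 1 is scheduled.

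**The shortcut.** One more state $p$ has two actions. The one scheduled in short phases leads to $k_0$ of the first clock. The one scheduled in long phases leads to the hub with reward $-B/2$. The hub has a second action, never scheduled, which earns $B/4$ and leads to $p$ or back to the hub with probability $\frac12$ each.

There are at most $3T\le21nB$ states. We may add copies of $b_1$ to reach any larger number $N$. Every cycle of possible transitions passes through the hub.

**Lemma 5.2.** All policies are unichained and aperiodic, $D\le2N$, and $\tau\le2N+3200(1+\lambda)^2T^7$. Every scheduled policy has gain at most $g^*-3(\alpha+\varepsilon)$.

**Proof.** Fix a policy $f$. From any state the hub is reached in fewer than $N$ steps, and an excursion from the hub takes at most $T\le N$ steps. The expected number of visits to a state in one excursion is at least its stationary probability. Hence $D\le2N$.

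Let $p_\ell$ be the probability that an excursion has length $\ell$, and let $\ell_1$ be the largest possible length. There is a length $\ell_2$ coprime to $\ell_1$ such that $p_{\ell_1},p_{\ell_2}\ge q_*$. Under the first action of the hub, $\ell_1=T$ and $\ell_2\in\{s,s+B\}$, and we use $\gcd(s,B)=1$. Under the second, there are just two lengths and $\ell_2=1$. So $P_f$ is unichained and aperiodic.

Let $0\le x\le e$, and let $z_t$ be the value of $P_f^tx$ at the hub. For $t\ge T$ we have $z_t=\sum_\ell p_\ell z_{t-\ell}$. Put $V_t=\sum_{i=0}^{T-1}\big(\sum_{\ell>i}p_\ell\big)z_{t-i}^2$. Then $0\le V_t\le T$ and
$$V_{t-1}-V_t=\sum_\ell p_\ell(z_t-z_{t-\ell})^2 .$$
So $|z_t-z_{t-\ell_1}|$ or $|z_t-z_{t-\ell_2}|$ exceeds $1/(4T)$ for at most $16T^3/q_*$ times $t\ge T$. Hence some interval of $\ell_1+\ell_2$ consecutive times, beginning between $T$ and $T+32T^4/q_*$, contains none of these times.

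The steps $+\ell_2$ and $-\ell_1$ link all points of this interval into one cycle, as in the periodicity lemma of Fine and Wilf [4]. So $z_t$ varies by at most $\frac12$ on the interval. Later values are averages of the $\ell_1$ preceding ones and stay in the same range. Each component of $P_f^tx$ is an average of $z_t,\dots,z_{t-N+1}$. Therefore $\tau\le N+T+32T^4/q_*$, which gives the stated bound.

Under a scheduled policy an excursion earns at most $T$ and has mean length at least $T/2$. So the gain is at most $2<\alpha+\varepsilon$. Now consider a policy that takes the second action in the hub, goes from $p$ to $k_0$, and goes from $k_0$ to the hub. It earns on average $B/5$ per excursion, and its excursions have mean length 2. So $g^*\ge B/10\ge4(\alpha+\varepsilon)$. □

## 6. The proof of formula (1.2)

Define vectors $v_t$, $t\in\mathbb Z$, from the schedule, writing $x_t$ for the value at the hub. Put $x_t=X(t)$ for $t\le0$. Require $v_{t+1}=L_{f_t}v_t$ at the hub for $t\ge0$, and at all other states for all $t$. This determines the $v_t$, because every cycle passes through the hub.

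Define $d_t$ and $\zeta_t$ as before. Then (2.1) holds outside the hub for all $t\in\mathbb Z$. We have $v_t(b_i)=x_{t-i}$ and

$$(6.1)\qquad x_t=\sum_cq(c)\,(r_c+x_{t-\ell_c}),\qquad t\ge1 .$$

Here $c$ runs over the relays and $q(c)$ is the probability of $c$. If $c$ has offset $j$, then $(\ell_c,r_c)$ is its action scheduled at time $t-j$.

We will show that the algorithm, started with $f_0$ and $v_0$, follows the schedule for $t\le t^*-1$, where
$$t^*:=\nu/\delta=\Lambda^{n-6}/5 .$$

**Lemma 6.1.** $|x_t-X(t)|\le2\nu$ for all $t\le t^*$.

**Proof.** Let $\xi_t=x_t-X(t)$. By (6.1), for $t\ge1$,
$$\xi_t=\sum_cq(c)\,\xi_{t-\ell_c}+\Delta_t,\qquad\Delta_t:=\sum_cq(c)\big(r_c+X(t-\ell_c)-X(t)\big).$$
Write $t=o_m+u$ with $0\le u<s_m$. The action $(T,G)$ contributes nothing to $\Delta_t$.

The relay $c_j$ uses reset in (6.1) exactly if $j=u-i$ with $0\le i<B$. Let $Q_t$ be the total probability of these relays. For each of them, $t-\ell_c=o_m+i-B$ is flat, and its contribution to $\Delta_t$ is the $i$-th term in lemma 5.1(iii).

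If all or none of the indices $u-i$ lie in $[2,2J]$, these contributions sum to zero. Otherwise all these indices satisfy $|j-J|\ge J-B$. By lemma 5.1(i), the sum is then at most $\kappa B^3\delta\le\delta$ in absolute value.

By (5.3) and (5.4), $c_*$ contributes only if $J\le u<J+2B$, and then at most $\kappa\nu B/4$ in absolute value. For such $u$ we have $Q_t=\kappa B^2$. Hence in all cases
$$|\Delta_t|\le\delta+\nu Q_t .$$

If $t$ is flat, no relay uses reset, $\Delta_t=0$, and all times $t-\ell_c$ are flat. By induction, $\xi_t=0$ at all flat times. A second induction now gives, for $t\ge1$,
$$|\xi_t|\le(1-Q_t)\big(\nu+\delta(t-1)\big)+\delta+\nu Q_t\le\nu+\delta t .\qquad\square$$

**Lemma 6.2.** Let $t$ be the start of a phase, with $0<t\le t^*-1$. Then policy improvement, applied to $f_{t-1}$ and $v_t$, produces $f_t$.

**Proof.** In each state with two actions, consider the advantage at $v_t$ of the other action over the action of $f_{t-1}$. Each action value is an average of terms of the form constant plus $x_{t'}$, with $t'\le t+1$. By lemma 6.1, replacing $x$ by $X$ changes the advantage by at most $4\nu$. After this replacement the advantages are as follows.

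| state | $t=o_m$ | $t=o_m+B$ |
|---|---|---|
| $c_j$ | $\mu_j+\omega_j-w(j)$ | $B-\mu_j-\omega_j+w(j+B)$ |
| $c_*$ | $0$ or $-B/4$ | $B/4$ |
| first clock | $B/10$ | $9B/10$ |
| second clock, $m$ odd | $B/10$ | $9B/10$ |
| second clock, $m$ even | $-9B/10$ | $-9B/10$ |
| $p$ | $2B/5$ | $B/2$ |
| hub | $\le0$ | $\le0$ |

We verify the rows in turn.

- In $c_j$ the action values are $X(o_m)+j+\mu_j+\omega_j$ and $X(t+j)$.
- For $c_*$, use (5.3) and (5.4) with $u=J-B$ and $u=J$.
- For the first clock, $X(t)-X(t-B)$ equals $0$ and $B$ at the two times.
- For the second clock, $X(t)-X(t-s-B)$ equals $s-B$ if $t=o_m$ with $m$ odd, and $s$ in the other three cases.
- For $p$, the value $v_t(k_0)$ of the first clock is $X(t)-B/10$ and $X(t)-B$ at the two times. It is compared with $X(t)-B/2$.
- The value $v_t(p)$ is $X(t)-B/2$ and $X(t)-B$ at the two times. So the second action of the hub is worth at most $X(t)$, while the first is worth $X(t+1)$.

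By (5.1) and lemma 5.1(ii), the entries are at least $2\alpha$ where the schedule changes the action, and at most $0$ elsewhere. As $4\nu<\alpha$, the claim follows. □

The rows for the clocks are valid for $t\le0$ as well. So in a clock every nonzero $\zeta_t(k_0)$ with $t\le t^*-1$ lies within $4\nu$ of $B/10$ or of $9B/10$. We call it *small* or *large* accordingly.

**Lemma 6.3.** For $0\le t\le t^*-1$, we have $sp(d_t)\le\varepsilon$ if and only if $t$ is the last time of a phase.

**Proof.** For $i\ge1$, $v_t(a_i)$ is an average of terms $r+x_{t+i-\ell}$, in which $c_0$ has weight at least $1-\nu/T$. For every relay action, both $r$ and $X(t+i)-X(t+i-\ell)$ lie in $[0,T]$. For $c_0$ they are equal. Hence
$$|v_t(a_i)-X(t+i)|\le3\nu,\qquad|v_t(b_i)-X(t-i)|\le2\nu\qquad(t\le t^*).$$
So on both lines, and for all $t\le t^*-1$, the components of $d_t$ lie in $H:=[-0.6,\ 1.85]$.

For the other states, iterate (2.1) until a line is reached. At a relay or at $p$, $d_t$ is an element of $H$ plus terms from $\zeta_t$ and $\zeta_{t-1}$. These terms vanish at the last time of a phase. In a clock, $d_t(k_i)$ is an element of $H$ plus

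$$(6.2)\qquad\zeta_{t-i}(k_0)\ \text{ if } i\le B-2,\qquad\tfrac{10}{B}\,\zeta_{t-i}(k_0)\ \text{ if } B-1\le i\le L-2 .$$

Suppose $t$ is not the last time of its phase, and let $t-i$ be the start of that phase. In a short phase, $i\le B-2$ and the first clock carries an unreduced small term. In a long phase, the clock whose length $L$ equals that of the phase carries a large term. In both cases (6.2) is at least $8.6$. Comparison with the hub gives $sp(d_t)>4$.

Now let $t$ be the last time of a phase. A large term created at $o_m+B$ is present only up to time $o_m+B+L-2\le o_{m+1}-2$, so no large term is present. Small terms are at least $B-1$ steps old and contribute between $0$ and $1.1$. So $sp(d_t)\le3.55<4$. □

**Theorem 6.1.** Let $c=1/34000$, $\alpha,\varepsilon>0$, and let $N\ge(1+\alpha/\varepsilon)/c$ be an integer. There are an MDP with $N$ states and at most two actions per state, and a start $f_0,v_0$, with the following properties.

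(i) All policies are unichained and aperiodic, $D\le2N$, $\tau\le N^8(1+\varepsilon/\alpha)^2$ and $R\le3N\varepsilon$.

(ii) The algorithm makes at least $\lfloor(1+\varepsilon/\alpha)^{cN}/(5N)\rfloor$ iteration steps with policies of gain at most $g^*-3(\alpha+\varepsilon)$.

In particular, (1.2) holds.

**Proof.** Since $B\le161(1+1/\lambda)$, the integer $n=\lfloor N/(21B)\rfloor$ is at least $10$ and at least $N/(42B)$. Take the MDP of section 5 with this $n$, and the start defined above.

All rewards are at most $N$ in absolute value, and a path to the hub from another state collects at most one nonzero reward. So $|v_0(i)|\le N+5N/4$, and $R\le11N\le3N\varepsilon$. With lemma 5.2 this proves (i).

By lemmas 6.2 and 6.3 and induction, the algorithm follows the schedule for $0\le t\le t^*-1$. An iteration step begins at every multiple of $T$ in this range. So at least $\lfloor t^*/T\rfloor$ steps use scheduled policies, whose gain is bounded in lemma 5.2.

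Finally, $\Lambda^2\ge3(1+\lambda)\ge(1+\lambda)^{1+1/\lambda}$. Therefore
$$5t^*=\Lambda^{n-6}\ge\Lambda^{2n/5}\ge(1+\lambda)^{(1+1/\lambda)n/5}\ge(1+\lambda)^{cN},$$
which proves (ii). The final policy is $(\alpha+\varepsilon)$-optimal, so at least one more step is made. This gives (1.2). □

## 7. Concluding remarks

(i) The two theorems locate the tolerance at which the algorithm ceases to be polynomial. If $\lambda D=O(\log M)$, the total number of sweeps is polynomial in $M$. If $\lambda\le1$ and $\lambda N/\log N\to\infty$, the examples have $D\le2N$ and $M$ polynomial in $N$, yet $K$ exceeds every polynomial in $N$. By the substitution at the start of section 2, the examples may be started with $v_0=0$.

(ii) The choice $\varepsilon\le\alpha/\tau$ also gives a bound polynomial in $M$. Put $D'=1+\tau\lceil\log_2(2M^{17})\rceil$. At a replacement of type A we have $P_t^{D'-1}1_{Z_t}\ge\frac12M^{-17}e$. If $D'<D$, section 3 therefore applies with $D'$ in place of $D$, at the cost of a factor 2 in (3.2). So (1.1) holds with the exponent $\min(D,D')$.

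(iii) We have not tried to optimize $c$ or the power of $M$. The example uses exponentially small probabilities, and we do not know whether runs of this length occur when $1/\theta$ is polynomial as well. It also relies on exact delays along the lines. Schweitzer's data transformation [9] destroys these, and we claim no lower bound for the transformed process.
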